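\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Rad}{\mathfrak{R}_n}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf \LARGE A Short Proof of the Convergence Rate of\\ Debiased Ill-Posed Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ghassami, Robins, and Rotnitzky proposed a debiased, twice-iterated Tikhonov estimator for the solution of a conditional moment restriction. Their main theorem bounds its projected and source errors, with second-order dependence on the nuisance errors. We give a short proof of these bounds. The two iterations are combined into one quadratic excess loss, which has to be controlled on one ball only. This removes the localized concentration lemma, the peeling argument behind it, and the recursion over iterations. The only probabilistic inputs are the contraction principle and one application of Talagrand's inequality. All rates are retained, and a $\log\log n$ requirement disappears. We make explicit two conditions that the original proof uses but its statement omits: boundedness in supremum norm, and a complexity condition on the estimated operator, which is automatic for plug-in estimators with a bounded density ratio. Counterexamples show that the theorem fails if either condition is deleted.
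\end{abstract}

\section{Introduction}
\label{sec:intro}

Ill-posed regression is the problem of learning, from independent copies of a random vector $V$, a function $h$ that solves
\begin{equation}
\label{eq:cmr}
\E\left[g_1(V)h(V_h)-g_0(V)\mid V_q\right]=0.
\end{equation}
Here $V_h$ and $V_q$ are subvectors of $V$, and the functions $g_0$ and $g_1$ are given. Equations of this kind define the structural function in nonparametric instrumental variable models \citep{newey2003} and the bridge functions in proximal causal inference \citep{miao2018}.

A two-stage approach first estimates the conditional expectation operator in \eqref{eq:cmr} and then minimizes a regularized least squares criterion. The error of the first stage enters the resulting bound at first order \citep{li2024}. \citet{ghassami2025} corrected the criterion by its influence function. Their main result, Theorem~4 of that paper, states that the nuisance errors then enter at second order.

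Their proof adapts the analysis of \citet{bennett2023} and follows a standard scheme, surveyed by \citet{laan2026}. At each iteration, it derives a basic inequality, checks a Lipschitz property of the loss, invokes the localized concentration lemma of \citet[Lemma~14]{foster2023}, and solves for the error. The error of the first iteration is then propagated to the second. The concentration lemma controls the empirical process at every distance from the target, and its own proof combines Talagrand's inequality, vector contraction, and peeling. The recent analysis of related estimators by \citet{tan2026} also rests on localized concentration bounds. We know of no other proof for the debiased estimator.

In this paper, we prove the bounds directly. Adding twice the first excess loss to the second gives a polynomial of degree two in the pair of errors. Its empirical mean is a positive definite quadratic form plus a remainder, which collects both the sampling error and the nuisance error. We bound this remainder on a single ball, whose radius is the rate to be proved. Because the remainder is also a polynomial of degree two, an interpolation identity extends the bound beyond the ball, and the rate follows. No result of \citet{ghassami2025} is assumed.

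The printed statement of the theorem needs a correction. Its proof uses bounds in supremum norm, although only $L^2$ bounds are assumed. It also treats the image of the hypothesis class under the estimated operator as no more complex than the class itself. We state both conditions, prove every conclusion of the theorem under them, and show that the statement is false without either one.

Section~\ref{sec:desc} fixes the model and Section~\ref{sec:est} describes the estimator. The theorem appears in Section~\ref{sec:rate}, and the two conditions are examined in Section~\ref{sec:cond}. Section~\ref{sec:conc} concludes. Proofs are in Appendix~\ref{app:proofs}, and the two classical inequalities they use are in Appendix~\ref{app:aux}.

\section{The Integral Equation}
\label{sec:desc}

Let $P_0$ be the law of $V$. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_0)$, and $\|\cdot\|$ for the operator norm. Functions of $V_h$ or $V_q$ are viewed as functions of $V$, and their arguments are usually omitted. Define $T:L^2(P_{0,V_h})\to L^2(P_{0,V_q})$ and $r_0$ by
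\[
Th=\E[g_1h\mid V_q],\qquad r_0=\E[g_0\mid V_q].
\]
Then \eqref{eq:cmr} reads $Th=r_0$.

\begin{assumption}
\label{assm:exists}
The equation $Th=r_0$ has a solution in $L^2(P_{0,V_h})$.
\end{assumption}

The target $h_0$ is the solution of least norm. The operator $T$ need not be injective or compact.

\begin{assumption}[$\beta$-source condition]
\label{assm:beta}
For some $\beta\ge0$ and some $w_0$ with $\|w_0\|_2\le B$, we have $h_0=(T^*T)^{\beta/2}w_0$.
\end{assumption}

\section{Debiased Ill-Posed Regression}
\label{sec:est}

Let the bounded linear operator $\hat T$ and the function $\hat r$ be estimates of $T$ and $r_0$ from a separate sample, on which we condition throughout. Let $\E_n$ denote the average over independent copies $V_1,\dots,V_n$ of $V$. The debiased loss of \citet{ghassami2025} is
\[
\ell(h):=(\hat Th-g_0)^2+2(\hat Th-\hat r)(g_1h-\hat Th).
\]
Fix $\lambda>0$ and a class $\Hc$, which need not be convex. Starting from $\hat h_{\lambda,0}=h^*_{\lambda,0}=0$, define for $t=1,2$
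\begin{align}
\hat h_{\lambda,t}&\in\argmin_{h\in\Hc}\ \E_n\big[\ell(h)+\lambda(h-\hat h_{\lambda,t-1})^2\big],\label{eq:est}\\
h^*_{\lambda,t}&=\argmin_{h\in L^2(P_{0,V_h})}\ \|Th-g_0\|_2^2+\lambda\|h-h^*_{\lambda,t-1}\|_2^2.\label{eq:pop}
\end{align}
The estimator is $\hat h_{\lambda,2}$, and both iterations use the same observations. As usual, we assume that the minima in \eqref{eq:est} are attained and that suprema of empirical processes can be computed over countable subclasses.

\begin{assumption}[Boundedness]
\label{assm:bdd}
There is a constant $b\ge1$ such that $|g_0|,|g_1|,|\hat r|\le b$, and $|h|,|\hat Th|\le b$ for all $h\in\Hc$.
\end{assumption}

In particular, $\|T\|\le b$. The effect of debiasing can be seen by completing a square.

\begin{proposition}[Bias structure]
\label{prop:bias}
For every $h\in L^2(P_{0,V_h})$,
\begin{align}
\ell(h)&=2(\hat Th-\hat r)(g_1h-g_0)-(\hat Th-\hat r)^2+(\hat r-g_0)^2,\label{eq:loss}\\
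\E[\ell(h)]&=\|T(h-h_0)\|_2^2-\|(\hat T-T)h-(\hat r-r_0)\|_2^2+\|\hat r-g_0\|_2^2.\label{eq:mean}
\end{align}
\end{proposition}

Identity \eqref{eq:mean} is a form of Proposition~2 of \citet{ghassami2025}. Up to a term free of $h$, \eqref{eq:loss} is an adversarial objective of the type used by \citet{dikkala2020} and \citet{bennett2023}, evaluated at the test function $\hat Th-\hat r$.

\subsection{Convergence Rate}
\label{sec:rate}

\begin{definition}[Rademacher complexity and critical radius]
For a class $\Uc$ of functions of $V$, let
\[
\Rad(\Uc):=\E\sup_{u\in\Uc}\Big|\frac1n\sum_{i=1}^n\epsilon_iu(V_i)\Big|,
\qquad
\Uc_\delta:=\{u\in\Uc:\|u\|_2\le\delta\},
\]
where the $\epsilon_i$ are independent uniform signs, independent of the data. The critical radius of $\Uc$ is the infimum of the $\delta>0$ with $\Rad(\Uc_\delta)\le\delta^2$.
\end{definition}

Let $\Fc:=star(\Hc-\Hc)=\{\alpha(h-h'):h,h'\in\Hc,\ 0\le\alpha\le1\}$, and let $\delta_n>0$ be an upper bound on its critical radius. The class $\Fc$ is closed under multiplication by scalars in $[-1,1]$, so
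\begin{equation}
\label{eq:star}
\Fc_\rho\subseteq(\rho/\delta)\,\Fc_\delta\qquad\text{whenever }\rho\ge\delta>0.
\end{equation}
In particular, $\Rad(\Fc_{\delta_n})\le\delta_n^2$. The loss evaluates $\hat Th$ as well as $h$, and we need the same bound, up to a constant, after applying $\hat T$.

\begin{assumption}
\label{assm:image}
$\Rad\big(\hat T(\Fc_{\delta_n})\big)\le\kappa\delta_n^2$ for a constant $\kappa$.
\end{assumption}

For plug-in estimators with a bounded density ratio, this holds for every $\Hc$; see Proposition~\ref{prop:suff}. Below, $\lesssim$ hides a constant that depends only on $b$, $\kappa$, $B$, $\beta$, and the constant $c_0$ in the theorem, and $\asymp$ means equality up to fixed positive factors.

\begin{theorem}
\label{thm:main}
Let $\lambda>0$ and $\zeta\in(0,1)$. Suppose that Assumptions \ref{assm:exists}--\ref{assm:image} hold, that $h^*_{\lambda,1},h^*_{\lambda,2}\in\Hc$, and that $\delta_n^2\ge c_0\log(1/\zeta)/n$ for a constant $c_0>0$. Put
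\[
\Delta_n:=\max\left\{\delta_n^2,\ \|T-\hat T\|^4,\ \|T-\hat T\|^2\|\hat r-r_0\|_2^2\right\}.
\]
With probability at least $1-\zeta$,
\begin{align*}
\|T(\hat h_{\lambda,2}-h_0)\|_2^2&\lesssim\frac{\Delta_n}{\lambda}+\lambda^{\min\{4,\beta+1\}},
&
\|\hat h_{\lambda,2}-h_0\|_2^2&\lesssim\frac{\Delta_n}{\lambda^2}+\lambda^{\min\{4,\beta\}}.
\end{align*}
If $\Delta_n<1$ and $\lambda\asymp\Delta_n^{1/\min\{5,\beta+2\}}$, then on the same event, with constants that also depend on the factors in $\asymp$,
\begin{align*}
\|T(\hat h_{\lambda,2}-h_0)\|_2^2&\lesssim\Delta_n^{\frac{\min\{4,\beta+1\}}{\min\{5,\beta+2\}}},
&
\|\hat h_{\lambda,2}-h_0\|_2^2&\lesssim\Delta_n^{\frac{\min\{3,\beta\}}{\min\{5,\beta+2\}}}.
\end{align*}
\end{theorem}

\begin{remark}
These are the four bounds of \citet[Theorem~4]{ghassami2025}, for the same estimator and the same $\Delta_n$. That statement also requires $h_0\in\Hc$ and $n\delta_n^2\gtrsim\log\log n$, and gives probability $1-2\zeta$. It has $L^2$ bounds in place of Assumption~\ref{assm:bdd} and does not list Assumption~\ref{assm:image}.
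\end{remark}

\begin{remark}
Treating the iterations together also settles a dependence issue. The loss in the second iteration contains $\hat h_{\lambda,1}$, which is computed from the same sample, so a concentration lemma for a fixed loss does not apply to it directly. In our proof the first error is part of the index of the empirical process, and no separate argument is needed.
\end{remark}

\begin{remark}
Several ingredients come from earlier work. Comparing \eqref{eq:est} with \eqref{eq:pop} through the curvature of the penalty is the approach of \citet{bennett2023} and \citet{ghassami2025}. The spectral bound on the regularization bias is classical \citep{engl1996}. Rescaling a star-shaped class to one radius is standard \citep{bartlett2005}, and \citet{mendelson2015} and \citet{liang2015} combine it with the homogeneity of the linear and quadratic parts of the squared loss. Our contribution is to reduce both iterations, together with their nuisance errors, to one polynomial to which this idea applies.
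\end{remark}

\subsection{Boundedness and Complexity Conditions}
\label{sec:cond}

Assumptions \ref{assm:bdd} and \ref{assm:image} enter the original proof through its Lemma~2. That lemma assumes a bound in supremum norm. Moreover, the result of \citet{foster2023} on which it is based concerns losses that are Lipschitz in the value of a vector-valued function at the observation, and it requires a critical radius for each coordinate. The coordinates here are $h$ and $\hat Th$. Part (b) below shows that this requirement implies Assumption~\ref{assm:image}. Part (a) shows that the critical radius of $\Fc$ alone is often enough.

\begin{proposition}
\label{prop:suff}
Assumption \ref{assm:image} holds in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item There is a random triple $(W,Z,K)$ with $W\sim P_{0,V_h}$, $Z\sim P_{0,V_q}$, and $|K|\le M$, such that $(\hat Th)(Z)=\E[Kh(W)\mid Z]$ for all $h$. Then one can take $\kappa=2M$. Moreover, $\|\hat Th\|_\infty\le M\|h\|_\infty$.
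\item The number $\delta_n$ also bounds the critical radius of $star(\hat T\Hc-\hat T\Hc)$. Then one can take $\kappa=\max\{1,\|\hat T\|\}$.
\end{enumerate}
\end{proposition}

Case (a) covers the operator obtained from an estimated conditional law of $V$ given $V_q$ with a bounded density relative to the true one: take $K$ to be $g_1$ times that density. This includes the first stage of \citet{li2024} under their density bounds. With $W$ and $Z$ independent, it also covers every integral operator with a bounded kernel. Conditions of type (b) and bounds in supremum norm are imposed explicitly by \citet{tan2026} for the estimator without debiasing. In case (b), $\kappa\le b+1$ whenever $\Delta_n\le1$, and Theorem~\ref{thm:main} is trivial otherwise.

Neither assumption can be deleted.

\begin{proposition}
\label{prop:counter}
There is a model with $h_0=h^*_{\lambda,1}=h^*_{\lambda,2}=0$ and $\hat r=r_0$ in which the following holds. There are a fixed class $\Hc$, bounded in $L^2$ and containing $0$, with $\Rad(\Hc)\to0$, and operators $\hat T=\hat T_n$ with $\|\hat T-T\|\le1/n$, such that
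\[
\|\hat h_{\lambda,2}-h_0\|_2\ge1\quad\text{almost surely, for all }n\ge2\text{ and }0<\lambda\le1/2.
\]
The class and the operators can be chosen so that either (a) Assumption~\ref{assm:image} holds with $\kappa=2$, or (b) Assumption~\ref{assm:bdd} holds with $b=2$.
\end{proposition}

Both examples meet all the printed hypotheses of \citet[Theorem~4]{ghassami2025}, with any $\beta>0$, $\zeta=1/n$, and $\delta_n^2=2\Rad(\Hc)+2\log(n)/n$. Since $\Delta_n\to0$, that statement would imply consistency.

\section{Conclusion}
\label{sec:conc}

The convergence rate of debiased ill-posed regression follows from one basic inequality and concentration on one ball. The argument relies on the loss being quadratic and on the debiasing term making its bias a square. It also identifies the boundedness and complexity conditions under which the theorem holds. We have not considered the alternative first-order bounds or the cross-validation results of \citet{ghassami2025}.

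\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2005)]{bartlett2005}
Bartlett, P.~L., Bousquet, O., and Mendelson, S. (2005).
Local Rademacher complexities.
\emph{Annals of Statistics}, 33(4):1497--1537.

\bibitem[Bennett et~al.(2023)]{bennett2023}
Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023).
Source condition double robust inference on functionals of inverse problems.
arXiv:2307.13793.

\bibitem[Dikkala et~al.(2020)]{dikkala2020}
Dikkala, N., Lewis, G., Mackey, L., and Syrgkanis, V. (2020).
Minimax estimation of conditional moment models.
\emph{Advances in Neural Information Processing Systems}, 33.

\bibitem[Engl et~al.(1996)]{engl1996}
Engl, H.~W., Hanke, M., and Neubauer, A. (1996).
\emph{Regularization of Inverse Problems}. Kluwer.

\bibitem[Foster and Syrgkanis(2023)]{foster2023}
Foster, D.~J. and Syrgkanis, V. (2023).
Orthogonal statistical learning.
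\emph{Annals of Statistics}, 51(3):879--908.

\bibitem[Ghassami et~al.(2025)]{ghassami2025}
Ghassami, A., Robins, J.~M., and Rotnitzky, A. (2025).
Debiased ill-posed regression.
arXiv:2505.20787, version dated May 27, 2025.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
Ledoux, M. and Talagrand, M. (1991).
\emph{Probability in Banach Spaces}. Springer.

\bibitem[Li et~al.(2024)]{li2024}
Li, Z., Lan, H., Syrgkanis, V., Wang, M., and Uehara, M. (2024).
Regularized DeepIV with model selection.
arXiv:2403.04236.

\bibitem[Liang et~al.(2015)]{liang2015}
Liang, T., Rakhlin, A., and Sridharan, K. (2015).
Learning with square loss: Localization through offset Rademacher complexity.
\emph{Conference on Learning Theory}. arXiv:1502.06134.

\bibitem[Mendelson(2015)]{mendelson2015}
Mendelson, S. (2015).
Learning without concentration.
\emph{Journal of the ACM}, 62(3). arXiv:1401.0304.

\bibitem[Miao et~al.(2018)]{miao2018}
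Miao, W., Geng, Z., and Tchetgen~Tchetgen, E.~J. (2018).
Identifying causal effects with proxy variables of an unmeasured confounder.
\emph{Biometrika}, 105(4):987--993.

\bibitem[Newey and Powell(2003)]{newey2003}
Newey, W.~K. and Powell, J.~L. (2003).
Instrumental variable estimation of nonparametric models.
\emph{Econometrica}, 71(5):1565--1578.

\bibitem[Tan and Syrgkanis(2026)]{tan2026}
Tan, J. and Syrgkanis, V. (2026).
Adaptive estimation and inference in conditional moment models via the discrepancy principle.
arXiv:2603.01337.

\bibitem[van~der Laan(2026)]{laan2026}
van~der Laan, L. (2026).
A researcher's guide to empirical risk minimization.
arXiv:2602.21501.

\end{thebibliography}

\newpage
\appendix

\section{Proofs}
\label{app:proofs}

\subsection*{Proof of Proposition \ref{prop:bias}}

Put $x=\hat Th-\hat r$, $y=g_1h-g_0$, and $c=\hat r-g_0$. Then
\[
\ell(h)=(x+c)^2+2x(y-x-c)=2xy-x^2+c^2,
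\]
which is \eqref{eq:loss}. Since $x$ is a function of $V_q$, we may replace $y$ by $\bar y=\E[y\mid V_q]=T(h-h_0)$ when taking expectations. Now \eqref{eq:mean} follows from $2x\bar y-x^2=\bar y^2-(x-\bar y)^2$.
\hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:main}}

Since $\|T\|\le b$ and $\|h_0\|_2\le b^\beta B$, both errors are always $\lesssim1$. We may therefore assume $\lambda\le1$ and $\Delta_n\le1$, so that $\|\hat T\|\le b+1$. Write
\[
D=\hat T-T,\qquad p_t=h^*_{\lambda,t},\qquad e_t=\hat h_{\lambda,t}-p_t,\qquad e=(e_1,e_2)\in\Fc\times\Fc.
\]
The normal equation of \eqref{eq:pop} is
\begin{equation}
\label{eq:normal}
T^*T(p_t-h_0)+\lambda(p_t-p_{t-1})=0,\qquad p_0=0.
\end{equation}

\paragraph{Step 1: One excess loss.}
For $f=(f_1,f_2)\in\Fc\times\Fc$, set $f_0=0$ and
\[
m_{t,f}=\ell(p_t+f_t)-\ell(p_t)+\lambda f_t\{f_t-2f_{t-1}+2(p_t-p_{t-1})\},
\qquad m_f=2m_{1,f}+m_{2,f}.
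\]
The number $\E_n[m_{t,e}]$ is the objective in \eqref{eq:est} at its minimizer minus the same objective at $p_t\in\Hc$. Hence $\E_n[m_e]\le0$. By \eqref{eq:mean} and \eqref{eq:normal},
\[
\E[m_{t,f}]=\|Tf_t\|_2^2+\lambda\langle f_t,f_t-2f_{t-1}\rangle-\big\langle Df_t,\ D(f_t+2p_t)-2(\hat r-r_0)\big\rangle.
\]
The last inner product is at most $(4b+2)\Delta_n^{1/2}\|f_t\|_2$ in absolute value. The other terms, added over $t=1,2$ with weights $2$ and $1$, give
\[
Q(f):=2\|Tf_1\|_2^2+\|Tf_2\|_2^2+\lambda N(f)^2,
\qquad N(f)^2:=\|f_1\|_2^2+\|f_2-f_1\|_2^2.
\]
As $\|f_t\|_2\le2N(f)$, we obtain
\begin{equation}
\label{eq:nuis}
|\E[m_f]-Q(f)|\lesssim\Delta_n^{1/2}N(f).
\end{equation}

\paragraph{Step 2: One ball.}
Fix $\rho\ge\delta_n$, and let $\Bc=\{f\in\Fc\times\Fc:N(f)\le\rho\}$. For $f\in\Bc$, the four functions $f_1,f_2,\hat Tf_1,\hat Tf_2$ lie in $\Uc=\Fc_{2\rho}\cup\hat T(\Fc_{2\rho})$. Every $u\in\Uc$ has $|u|\le2b$ and $\|u\|_2\lesssim\rho$. Also, $\Rad(\Uc)\le2(1+\kappa)\delta_n\rho$ by \eqref{eq:star} and Assumption~\ref{assm:image}.

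By \eqref{eq:loss}, $m_f$ is a sum of a fixed number of terms $cu$ and $cuv$. Here $u$ and $v$ are among these four functions, and each coefficient $c$ is a function of $V$ that does not depend on $f$ and satisfies $|c|\lesssim1$. Write $4uv=(u+v)^2-(u-v)^2$, and use contraction (Lemma~\ref{lem:contr}) to remove the coefficients and the squares. This gives
\[
|m_f|\lesssim1,\qquad\|m_f\|_2\lesssim\rho,\qquad\Rad(\{m_f:f\in\Bc\})\lesssim\delta_n\rho.
\]
Apply Talagrand's inequality (Lemma~\ref{lem:tal}) with $x=\log(1/\zeta)\lesssim n\delta_n^2$. With probability at least $1-\zeta$,
\[
\sup_{f\in\Bc}|(\E_n-\E)[m_f]|\lesssim\delta_n\rho+\delta_n^2\le2\Delta_n^{1/2}\rho.
\]
On this event, by \eqref{eq:nuis}, the remainder $R(f):=Q(f)-\E_n[m_f]$ satisfies $|R|\le C\Delta_n^{1/2}\rho$ on $\Bc$, with a constant $C\ge1$ that does not depend on $\rho$ or $\lambda$. We choose $\rho=2C\Delta_n^{1/2}/\lambda$, which is at least $\delta_n$. Then
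\begin{equation}
\label{eq:ball}
\sup_{f\in\Bc}|R(f)|\le\lambda\rho^2/2.
\end{equation}

\paragraph{Step 3: Extrapolation.}
Let $s=\max\{1,N(e)/\rho\}$, so that $\pm e/s\in\Bc$. Since $R$ is the sum of a linear form and a quadratic form,
\[
R(e)=\frac{s^2+s}{2}\,R(e/s)+\frac{s^2-s}{2}\,R(-e/s).
\]
Both coefficients are nonnegative. Thus $\E_n[m_e]\le0$ and \eqref{eq:ball} yield
\[
Q(e)\le R(e)\le\frac{\lambda s^2\rho^2}{2}\le\frac{\lambda\rho^2+\lambda N(e)^2}{2}\le\frac{\lambda\rho^2+Q(e)}{2}.
\]
Therefore $Q(e)\le\lambda\rho^2=4C^2\Delta_n/\lambda$, and so
\begin{equation}
\label{eq:var}
\|Te_2\|_2^2\lesssim\Delta_n/\lambda,\qquad\|e_2\|_2^2\lesssim\Delta_n/\lambda^2.
\end{equation}

\paragraph{Step 4: Regularization bias.}
Let $A=T^*T$, whose spectrum lies in $[0,b^2]$. Equation \eqref{eq:normal} says that $p_t-h_0=\lambda(A+\lambda)^{-1}(p_{t-1}-h_0)$. Hence $p_2-h_0=-\lambda^2(A+\lambda)^{-2}A^{\beta/2}w_0$. For $\gamma\ge0$, $\theta=\min\{2,\gamma/2\}$, and $a\in[0,b^2]$,
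\[
\Big(\frac{\lambda}{a+\lambda}\Big)^2a^{\gamma/2}\le\Big(\frac{\lambda}{a+\lambda}\Big)^\theta a^{\gamma/2}\le b^\gamma\lambda^\theta.
\]
Since $\|Th\|_2=\|A^{1/2}h\|_2$, the spectral theorem with $\gamma=\beta+1$ and $\gamma=\beta$ gives
\[
\|T(p_2-h_0)\|_2^2\lesssim\lambda^{\min\{4,\beta+1\}},\qquad\|p_2-h_0\|_2^2\lesssim\lambda^{\min\{4,\beta\}}.
\]
Together with \eqref{eq:var} and the triangle inequality, this proves the first two bounds. For the last two, let $k=\min\{3,\beta\}$. Then $\Delta_n\asymp\lambda^{k+2}$ and $\lambda\lesssim1$, so the two right-hand sides are $\lesssim\lambda^{k+1}$ and $\lesssim\lambda^k$, as claimed.
\hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:suff}}

(a) Take independent copies $(W_i,Z_i,K_i)$ of the triple. Jensen's inequality, conditionally on all $Z_i$ and $\epsilon_i$, and then Lemma~\ref{lem:contr} give
\[
\Rad\big(\hat T(\Fc_{\delta_n})\big)
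\le\E\sup_{f\in\Fc_{\delta_n}}\Big|\frac1n\sum_{i=1}^n\epsilon_iK_if(W_i)\Big|
\le2M\,\Rad(\Fc_{\delta_n})\le2M\delta_n^2.
\]
The bound in supremum norm follows from $|K|\le M$.

(b) By linearity, $star(\hat T\Hc-\hat T\Hc)=\hat T\Fc$. If $f\in\Fc_{\delta_n}$, then $\hat Tf/\kappa$ belongs to $(\hat T\Fc)_{\delta_n}$, whose Rademacher complexity is at most $\delta_n^2$.
\hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:counter}}

Let $V_h$ and $V_q$ be independent and uniform on $[0,1]$, and let $g_1=1$ and $g_0=\hat r=0$. Then $Th$ is the constant $\E[h]$, the target and the population iterates vanish, and
\[
\ell(h)=2h\,\hat Th-(\hat Th)^2.
\]
In both constructions, every nonzero member of $\Hc$ has norm at least $1$. It is enough to find a member at which the first objective in \eqref{eq:est} is negative. Indeed, we then have $\E_n[\ell(\hat h_{\lambda,1})]<0$. The second objective is thus negative at $\hat h_{\lambda,1}$ and nonnegative at $0$, so $\hat h_{\lambda,2}\ne0$.

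(a) Let $\hat T=T$, so that Proposition~\ref{prop:suff}(a) applies with $M=1$. Let $\Hc$ consist of $0$ and the functions $h_j=2^j\mathbf{1}_{(0,4^{-j}]}$, $j\ge1$. Since $\|h_j\|_2=1$ and $\E|h_j|=2^{-j}$,
\[
\Rad(\Hc)\le\sum_{j\ge1}\min\{n^{-1/2},2^{-j}\}\to0.
\]
For all large $j$, the function $h_j$ vanishes at every observation, and its first objective equals $-4^{-j}<0$. Both objectives are eventually increasing in $j$, so their minima are attained.

(b) Choose an orthonormal family of mean-zero functions $u_{j,k}:[0,1]\to\{-1,1\}$, indexed by $j\ge2$ and $1\le k\le4j^6$, such as distinct Rademacher functions. Let $\Hc$ consist of $0$ and the functions
\[
h_{j,S}=1+j^{-2}\sum_{k\in S}u_{j,k},\qquad S\subseteq\{1,\dots,4j^6\},\quad|S|\le j.
\]
These have mean $1$ and values in $[1/2,3/2]$. For each $j$ there are finitely many of them, all within $1/j$ of the constant $1\in\Hc$ in supremum norm. Hence $\Hc$ is compact in that norm. It follows that the minima in \eqref{eq:est} are attained and, by approximation with finite nets, that $\Rad(\Hc)\to0$.

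Partition $[0,1]$ into $4n^6$ intervals $I_k$ of equal length, and define
\[
\hat Th=Th-2n^2\sum_{k=1}^{4n^6}\langle h,u_{n,k}\rangle\mathbf{1}_{I_k}.
\]
The indicators are orthogonal and have norm $1/(2n^3)$, so $\|\hat T-T\|=1/n$. We have $\hat Th_{j,S}=1$ for $j\ne n$, and $\hat Th_{n,S}=1-2\sum_{k\in S}\mathbf{1}_{I_k}$. Thus Assumption~\ref{assm:bdd} holds with $b=2$. Finally, let $S$ index the intervals that contain an observed value of $V_q$. Then $\hat Th_{n,S}=-1$ at every observation, and the first objective at $h_{n,S}$ is at most $-2+9\lambda/4<0$.
\hfill$\Box$

\section{Auxiliary Lemmas}
\label{app:aux}

\begin{lemma}[Contraction principle]
\label{lem:contr}
Let $S\subset\mathbb{R}^n$ be bounded, and let $\varphi_1,\dots,\varphi_n:\mathbb{R}\to\mathbb{R}$ be $L$-Lipschitz with $\varphi_i(0)=0$. Then
\[
\E\sup_{z\in S}\Big|\sum_{i=1}^n\epsilon_i\varphi_i(z_i)\Big|\le2L\,\E\sup_{z\in S}\Big|\sum_{i=1}^n\epsilon_iz_i\Big|.
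\]
\end{lemma}

This is Theorem~4.12 of \citet{ledoux1991}. In Step~2 it is applied conditionally on the data, with $\varphi_i(z)=c(V_i)z$ or $\varphi_i(z)=c(V_i)\min\{z^2,16b^2\}$.

\begin{lemma}[Talagrand's inequality]
\label{lem:tal}
Suppose that $|m|\le M$ and $\|m\|_2\le\sigma$ for all $m$ in a class $\mathcal{M}$. For every $x>0$, with probability at least $1-\exp(-x)$,
\[
\sup_{m\in\mathcal{M}}|(\E_n-\E)[m]|\le4\,\Rad(\mathcal{M})+\sigma\sqrt{\frac{2x}{n}}+\frac{3Mx}{n}.
\]
\end{lemma}

This is Bousquet's form of the inequality followed by symmetrization. It is obtained from Theorem~2.1 of \citet{bartlett2005} with $\alpha=1$, applied to $\mathcal{M}\cup(-\mathcal{M})$.

\end{document}
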